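# Asymptotically Optimal Stochastic Simulation Metamodeling with Two Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbaum and Staum showed that if simulation output is Lipschitz continuous in two input parameters, then multi-level Monte Carlo attains mean integrated squared error $\epsilon^2$ with $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ runs. We determine how far this can be improved on the unit square, for procedures that treat the simulation as a black box and may use common random numbers. For Lipschitz output whose pathwise gradient has second moment at most one, and whose variance is bounded, the minimax expected number of runs is asymptotic to $(2\pi)^{-1}\epsilon^{-2}\log\epsilon^{-1}$. The lower bound covers adaptive and nonlinear procedures. It is attained by a linear procedure that averages Laplacians of thin-plate splines fitted on random lattices. If instead the Lipschitz coefficient has second moment at most one, then the same constant is optimal among linear procedures, and the same order is optimal among all procedures.

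## 1 Introduction

A stochastic simulation with input $\theta$ produces random output $Y(\theta)$. A metamodel $\hat\mu$ approximates the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$ over a domain $\Theta\subset\mathbb R^d$, and its quality is measured by mean integrated squared error (MISE). Rosenbaum and Staum (2017) analyzed multi-level Monte Carlo (MLMC) for this problem. They assumed that, with the random numbers held fixed, $Y$ is Lipschitz continuous with a square-integrable coefficient $\kappa$. Their bounds on the cost of attaining MISE $\epsilon^2$ are $\mathcal O(\epsilon^{-2})$ for $d=1$, $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ for $d=2$, and $\mathcal O(\epsilon^{-d})$ for $d>2$. Their Remark 3 raises the issue of whether such bounds are tight.

For $d\ne2$, the orders cannot be improved: estimating one mean costs $\epsilon^{-2}$, and approximating one deterministic Lipschitz function costs $\epsilon^{-d}$. For $d=2$, which is the dimension of two of their three examples, these arguments leave a gap of $\log^2\epsilon^{-1}$. To our knowledge, the literature on parametric integration, from Heinrich and Sindambiwe (1999) to Heinrich (2023), also leaves logarithmic gaps at this critical ratio of smoothness to dimension.

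Our first contribution is to close the gap on the unit square, including the constant. Normalize the output by $\mathbb E|\nabla Y(\theta)|^2\le1$, a bound on the second moment of the infinitesimal perturbation analysis estimator, and bound its variance. Then the least worst-case MISE attainable with $n$ runs in expectation is
$$
(1+o(1))\,\frac{\log n}{4\pi n}.
$$
The procedure that attains this is linear and needs no knowledge of the simulation model. No adaptive choice of design points or random number streams does better, nor does any nonlinear function approximation method.

Our second contribution concerns the smaller class defined by $\mathbb E[\kappa^2]\le1$. There we prove that the constant $1/(4\pi)$ remains optimal among linear procedures, and that the order $(\log n)/n$ remains optimal among all procedures. We do not determine the best constant for general procedures on this smaller class. The lower bound also limits a proposal of Rosenbaum and Staum (2017, §6) to remove the bias of a metamodel by randomization. On this class, an unbiased metamodel with bounded MISE and bounded expected cost exists only if $d=1$.

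Section 2 motivates and describes the lattice estimator. Section 3 contains the framework, the upper and lower bounds, and the computational complexity theorem. Section 4 lists open questions. Appendix A compares our work with earlier research and identifies the sources of the techniques we use.

## 2 Metamodeling on Random Lattices

### 2.1 Motivation

Suppose that level $\ell$ of MLMC has $N_\ell$ design points and integrated variance $V_\ell$ per replication. With the best allocation of replications to $L$ levels, cost times integrated variance is $(\sum_\ell\sqrt{N_\ell V_\ell})^2$ (Giles, 2008). This can be of order $L^2$. For example, let $Y(\theta)$ be $\theta_1$ times a Bernoulli$(1/2)$ random variable, and use nearest-neighbor approximation on dyadic grids. Then $N_\ell\ge4^\ell$ and $V_\ell=4^{-\ell}/8$ for $\ell\ge1$, while the integrated squared bias is $4^{-L}/48$. Thus the squared logarithm really occurs.

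Two informal observations suggest how to do better. First, the frequency bands of $Y$ share a single budget $\int|\nabla Y|^2$, so they cannot all be as rough as the Lipschitz condition allows. A method that separates the bands should save one logarithm. Second, the hardest output turns out to have spectral density proportional to $|z|^{-4}$ at frequency $z$. Its kriging predictor is the thin-plate spline, and it has no preferred length scale. This suggests fitting splines on lattices of all scales. Generalized least squares then leads to averaging the Laplacians of these splines, with no differences between levels.

### 2.2 The Lattice Estimator

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm, and $\tilde f(z)=\int f(x)e^{-2\pi iz\cdot x}\,dx$ for the Fourier transform. For $z\in\mathbb R^2\setminus\mathbb Z^2$, define
$$
\Sigma(z)=\sum_{k\in\mathbb Z^2}|z+k|^{-4},\qquad q(z)=\frac{|z|^{-2}}{\Sigma(z)}.
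$$
Because $\Sigma(z)\ge\max\{1,|z|^{-4}\}$, we have
$$
0\le q(z)\le\min\{|z|^2,|z|^{-2}\}. \tag{1}
$$
The function $q$ is even and square-integrable, so there is a real $K\in L_2(\mathbb R^2)$ with $\tilde K=q$.

Fix an integer $n\ge2$. Independently sample $h^2$ uniformly on $[1/n,1]$, a uniform rotation $R$, and $U$ uniformly on $[0,1)^2$. The design is the lattice $\Lambda=hR(\mathbb Z^2+U)$. For a continuous, compactly supported $f$, the *lattice estimator* is
$$
Zf(x)=\frac{\pi(1-1/n)}{h^2}\sum_{y\in\Lambda}f(y)\,K\!\left(\frac{R^{-1}(x-y)}h\right). \tag{2}
$$
The expected number of points of $\Lambda$ per unit area is
$$
\mathbb E[h^{-2}]=\frac{\log n}{1-1/n}. \tag{3}
$$

**Remark 1** The function $|z|^{-4}/\Sigma(z)$ is the Fourier transform of the cardinal thin-plate spline (Madych and Nelson, 1990). Hence $Zf$ is $-(1-1/n)/(4\pi)$ times the Laplacian of the spline that interpolates $f$ on $\Lambda$. The proofs use only Equation (2).

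## 3 Theoretical Analysis

We first specify the problem and bound the error of a procedure based on Equation (2). We then prove three lower bounds and collect the results in a computational complexity theorem. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Simulation Output and Procedures

The output is a measurable function $Y:\Theta\times\Omega\to\mathbb R$, where $\Omega$ is a probability space. We use the assumptions of Rosenbaum and Staum (2017), specializing the domain and fixing a variance bound $\sigma^2>0$.

**Assumption 1** The domain is $\Theta=[0,1]^2$.

**Assumption 2** $\operatorname{Var}[Y(0)]\le\sigma^2$.

**Assumption 3** Almost surely, $Y(\cdot,\omega)$ is Lipschitz continuous with coefficient $\kappa(\omega)$, and $\mathbb E[\kappa^2]<\infty$.

A worst-case analysis requires a normalization. Among outputs satisfying these assumptions, define
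$$
\mathcal G=\{Y:\mathbb E|\nabla Y(\theta)|^2\le1\text{ for almost every }\theta\},\qquad
\mathcal L=\{Y:\mathbb E[\kappa^2]\le1\}.
$$
Then $\mathcal L\subset\mathcal G$, and every output satisfying the assumptions has a positive multiple in both classes. For $Y\in\mathcal G$,
$$
\mathbb E[(Y(\theta)-Y(\theta'))^2]\le|\theta-\theta'|^2. \tag{4}
$$
This follows for almost every pair by integrating the gradient along a segment, and for all pairs by mean-square continuity.

Let $\omega^1,\omega^2,\ldots$ be independent random number streams. A *run* selects an input $\theta$ and a label $j$ and returns $Y(\theta,\omega^j)$. The streams can be reused but not otherwise inspected, and we label them in order of first use. A *procedure* is a measurable rule that selects runs, stops, and returns $\hat\mu\in L_2(\Theta)$. Each decision may depend on auxiliary randomness and on all earlier output. Its cost is the expected number of runs, and its MISE is $\mathbb E\|\hat\mu-\mu\|_2^2$.

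A procedure is *linear* if
$$
\hat\mu(\theta)=\sum_iw_i(\theta)\,Y(\theta_i,\omega^{j_i}),
$$
where the runs and the weight functions $w_i\in L_2(\Theta)$ depend only on the auxiliary randomness. The weights may have either sign. This includes MLMC with predetermined sample sizes and any linear function approximation method.

For a class $\mathcal C$, let $\mathrm{MISE}_n(\mathcal C)$ be the infimum of the worst-case MISE over $\mathcal C$, among procedures whose cost is at most $n$ for every $Y\in\mathcal C$. Let $\mathrm{MISE}^{\mathrm{lin}}_n(\mathcal C)$ be the same infimum among linear procedures.

### 3.2 Bias and Variance

Let $\bar q(r)$ be the average of $q$ on the circle of radius $r$. The function $q$ has two essential properties:
$$
\sum_{k\in\mathbb Z^2}q(z+k)^2=|z|^2q(z),\qquad
2\pi\int_0^\infty\bar q(r)\,\frac{dr}r=1. \tag{5}
$$
Both sides of the first identity equal $1/\Sigma(z)$. The left side of the second is the integral over $\mathbb R^2$ of $|z|^{-4}/\Sigma(z)$, whose integer translates sum to one.

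**Proposition 1** Let $f$ be continuous and compactly supported, with a square-integrable weak gradient. Then $\mathbb E[Zf]$ has Fourier transform $m\tilde f$, where
$$
m(z)=2\pi\int_{n^{-1/2}}^1\bar q(h|z|)\,\frac{dh}h\in[0,1],
$$
and
$$
\mathbb E\|Zf\|_2^2\le\frac{\|\nabla f\|_2^2}{4\pi}.
$$

*Proof.* Fix $h$ and $R$, and let $Df$ denote the sum in Equation (2). Its Fourier transform at $z$ is $q(hR^{-1}z)F_z(U)$, where
$$
F_z(U)=h^2\sum_{y\in\Lambda}f(y)e^{-2\pi iz\cdot y}.
$$
The function $F_z$ is periodic in $U$, with Fourier coefficients $\tilde f(z+Rk/h)$ for $k\in\mathbb Z^2$. Therefore
$$
\mathbb E_U[F_z]=\tilde f(z),\qquad \mathbb E_U|F_z|^2=\sum_k|\tilde f(z+Rk/h)|^2.
$$
By Plancherel's theorem, a change of variables, and Equation (5),
$$
\mathbb E_U\|Df\|_2^2
=\int\sum_kq(hR^{-1}z-k)^2\,|\tilde f(z)|^2\,dz
=h^2\int|z|^2q(hR^{-1}z)\,|\tilde f(z)|^2\,dz.
$$
Averaging over $R$ replaces $q(hR^{-1}z)$ by $\bar q(h|z|)$. The density of $h$ is $2h/(1-1/n)$, so averaging over $h$ gives the stated mean and
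$$
\mathbb E\|Zf\|_2^2=\pi(1-1/n)\int|z|^2m(z)|\tilde f(z)|^2\,dz.
$$
Finally, $m\le1$ by Equation (5), and $\int|z|^2|\tilde f|^2=\|\nabla f\|_2^2/(4\pi^2)$. □

To apply Proposition 1, we need to make the output compactly supported without appreciably enlarging its gradient. Let $1/\delta\ge2$ be an integer, and let $\Theta^+=[-\delta,1+\delta]^2$. Call the $4/\delta$ points of $\delta\mathbb Z^2\cap\partial\Theta$ the *boundary points*.

**Lemma 1** There are linear maps $Y\mapsto BY$ and $Y\mapsto f$ with the following properties for $Y\in\mathcal G$.

1. $Y=BY+f$ on $\Theta$. The function $f$ is continuous on $\mathbb R^2$ and vanishes outside $\Theta^+$.
2. $BY(\theta)$ is a convex combination, with nonrandom weights, of the output at the boundary points. Given that output, each value of $f$ costs one run.
3. $f$ has a weak gradient, and $\mathbb E\|\nabla f\|_2^2\le\mathbb E\|\nabla Y\|_2^2+C\sqrt\delta$.

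*Proof.* Let $IY$ be the piecewise linear interpolant of $Y$ on the triangulated grid of spacing $\delta$. Let $BY$ be the harmonic function in $\Theta$ that equals $IY$ on $\partial\Theta$. Let $\Pi$ be the nearest-point projection onto $\Theta$, and define on $\mathbb R^2$
$$
r(x)=\max\{0,\,1-\operatorname{dist}(x,\partial\Theta)/\delta\}\,(Y-IY)(\Pi x).
$$
Set $f=Y-BY$ on $\Theta$ and $f=r$ elsewhere. These definitions agree on $\partial\Theta$, which gives Property 1. Property 2 follows from the maximum principle, because $IY$ on $\partial\Theta$ depends only on the output at the boundary points.

By Equation (4), $IY$ is $\sqrt2$-Lipschitz in root mean square, and the root mean square of $Y-IY$ is at most $\sqrt2\delta$ at each point. Thus $r$ is $4$-Lipschitz in root mean square. Its paths are Lipschitz, so Fatou's lemma gives $\mathbb E|\nabla r|^2\le32$ almost everywhere. Its support has area at most $8\delta$, so $\mathbb E\|\nabla r\|_2^2\le C\delta$.

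On $\Theta$, let $u=Y-r$. It has the same boundary values as $BY$. Since $BY$ is harmonic, $\nabla BY$ is orthogonal to $\nabla(u-BY)$ in $L_2(\Theta)$, and hence $\|\nabla(u-BY)\|_2\le\|\nabla u\|_2$. Now $f=(u-BY)1_\Theta+r$, so
$$
\|\nabla f\|_2\le\|\nabla Y\|_2+2\|\nabla r\|_2.
$$
Property 3 follows because $\mathbb E\|\nabla Y\|_2^2\le1$. □

The lattice estimator omits scales $h>1$. To restore them, define $K_0$ by
$$
\tilde K_0(z)=2\pi\int_1^\infty\bar q(h|z|)\,\frac{dh}h.
$$
Equations (1) and (5) give $0\le\tilde K_0(z)\le\min\{1,\pi|z|^{-2}\}$, so $K_0\in L_2(\mathbb R^2)$. For large $n$, the procedure has four steps. Every replication uses a new stream and new auxiliary randomness.

1. **Initialization** Set $1/\delta=\lceil(\log n)^{1/3}\rceil$, $M_0=\lceil n(\log n)^{-2/3}\rceil$, and
$$
M=\left\lfloor\frac{n-M_0(1+4/\delta)}{4/\delta+(1+2\delta)^2(\log n)/(1-1/n)}\right\rfloor\sim\frac n{\log n}.
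$$
2. **Baseline** In each of $M_0$ replications, sample $V$ uniformly on $\Theta^+$ and form $BY+(1+2\delta)^2f(V)K_0(\cdot-V)$.
3. **Lattices** In each of $M$ replications, sample $\Lambda$, evaluate $f$ on $\Lambda\cap\Theta^+$, and form $Zf$.
4. **Final Metamodel** Add the averages from Steps 2 and 3, and restrict the sum to $\Theta$.

**Proposition 2** This procedure is linear and has cost at most $n$. Uniformly over $Y\in\mathcal G$, its MISE is at most
$$
\left(\mathbb E\|\nabla Y\|_2^2+o(1)\right)\frac{\log n}{4\pi n}.
$$

*Proof.* Linearity and the cost bound follow from Lemma 1 and Equation (3). We bound the two integrated variances and the integrated squared bias.

By Lemma 1 and Equation (4), $\operatorname{Var}[BY(\theta)]\le(\sigma+\sqrt2)^2$. The other baseline term has expected squared norm $(1+2\delta)^2\|K_0\|_2^2\,\mathbb E\|f\|_2^2$, which is bounded by Poincaré's inequality on $\Theta^+$. Thus Step 2 contributes integrated variance $\mathcal O(1/M_0)=o((\log n)/n)$.

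By Proposition 1 and Lemma 1, Step 3 contributes integrated variance at most
$$
\frac{\mathbb E\|\nabla Y\|_2^2+C\sqrt\delta}{4\pi M}.
$$

The function $\mu-\mathbb E[\hat\mu]$ is obtained by applying the Fourier multiplier $1-m-\tilde K_0$ to $\mathbb E[f]$ and restricting to $\Theta$. By Equations (1) and (5), this multiplier is
$$
2\pi\int_0^{n^{-1/2}}\bar q(h|z|)\,\frac{dh}h\le\min\{1,\pi|z|^2/n\}.
$$
Its square is at most $\pi|z|^2/n$. Hence the integrated squared bias is at most $\mathbb E\|\nabla f\|_2^2/(4\pi n)=\mathcal O(1/n)$. □

### 3.3 A Lower Bound for Linear Procedures

The MISE of a linear procedure depends only on the mean and covariance of the output. We produce the hardest covariance with a random triangular wave, whose slope has magnitude exactly one. In this subsection and the next, let $\rho=\sqrt n/(\log n)^2$.

**Proposition 3** $\mathrm{MISE}^{\mathrm{lin}}_n(\mathcal L)\ge(1-o(1))(\log n)/(4\pi n)$.

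*Proof.* Consider a linear procedure with cost at most $n$ and worst-case MISE $\epsilon^2$. We may assume $\epsilon^2\le(\log n)/n$. Group its runs by stream:
$$
\hat\mu=\sum_jA_jY(\cdot,\omega^j).
$$
The random operator $A_j$ uses $n_j$ function values, and $\mathbb E\sum_jn_j\le n$. Put $A=\sum_jA_j$ and $e_z(\theta)=e^{2\pi iz\cdot\theta}$, and extend the operators to complex functions.

The real and imaginary parts of $e_z/(2\pi|z|)$ are deterministic members of $\mathcal L$. Therefore $\mathbb E\|Ae_z-e_z\|_2^2\le8\pi^2|z|^2\epsilon^2$, and
$$
\mathbb E\langle Ae_z,e_z\rangle=1+o(1)\quad\text{uniformly for }0<|z|\le\rho. \tag{6}
$$

Next let $v(s)=\operatorname{dist}(s,\mathbb Z)-1/4$. Its Fourier coefficients satisfy $v_0=0$ and $\sum_kk^2|v_k|^2=1/(4\pi^2)$. Let $\zeta$ have density $|z|^{-2}/(2\pi\log\rho)$ on $\{1\le|z|\le\rho\}$, and let $U$ be independent and uniform on $[0,1)$. Define
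$$
W(\theta)=v(\zeta\cdot\theta+U)/|\zeta|.
$$
This field is $1$-Lipschitz, with mean zero and variance at most $\mathbb E|\zeta|^{-2}\to0$. Thus $W\in\mathcal L$ for large $n$. Its covariance is $\sum_k|v_k|^2\,\mathbb E[|\zeta|^{-2}e_{k\zeta}(\theta-\theta')]$, so its spectral density is
$$
\frac{|z|^{-4}}{2\pi\log\rho}\sum_{k:\ |k|\le|z|\le|k|\rho}k^2|v_k|^2.
$$
Fix $\gamma\in(0,1)$. There is a $k_0$, depending only on $\gamma$, such that on $\mathcal A=\{k_0\le|z|\le\rho\}$ this density is at least
$$
s(z)^2=\frac{(1-\gamma)|z|^{-4}}{8\pi^3\log\rho}.
$$
Applying the procedure to $W$, and using independence of the streams, gives
$$
\mathbb E\sum_j\int_{\mathcal A}s(z)^2\|A_je_z\|_2^2\,dz\le\epsilon^2. \tag{7}
$$

Let $T_j$ be the operator on $L_2(\mathcal A)$ with kernel $T_j(z',z)=s(z)\langle A_je_z,e_{z'}\rangle$. Its rank is at most $n_j$, so $|\operatorname{tr}T_j|\le\sqrt{n_j}\,\|T_j\|_{\mathrm{HS}}$. By Plancherel's theorem, the squared Hilbert–Schmidt norm $\|T_j\|_{\mathrm{HS}}^2$ is at most the $j$th integral in Equation (7). Equation (6) and the Cauchy–Schwarz inequality now yield
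$$
(1-o(1))\int_{\mathcal A}s\le\Big|\mathbb E\sum_j\operatorname{tr}T_j\Big|\le\sqrt n\,\epsilon.
$$
Finally,
$$
\Big(\int_{\mathcal A}s\Big)^2=\frac{(1-\gamma)\log^2(\rho/k_0)}{2\pi\log\rho}\sim(1-\gamma)\frac{\log n}{4\pi},
$$
and $\gamma$ is arbitrary. □

### 3.4 A Lower Bound for All Procedures

Consider a family of outputs $Y_t=y(\cdot,X)$, where $X\sim\mathcal N(t,I_N)$ and $t\in[-\eta,\eta]^N$. Suppose that the response surfaces $\mu_t$ are continuously differentiable in $t$ and satisfy $\|\mu_t\|_2\le1$. Give the coordinates of $t$ independent priors with density $\eta^{-1}\cos^2(\pi t_i/(2\eta))$. Each has Fisher information $\pi^2/\eta^2$.

For a procedure that makes at most $T$ runs, let $X^1,\ldots,X^T$ be the normal vectors belonging to the first $T$ streams, and let
$$
S=\sum_{j=1}^T(X^j-t).
$$
We say that the family has *information at most $\iota$ per run* if, for every $T$ and every such procedure, there is a $\sigma$-field $\mathcal F$ such that
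$$
\mathbb E_t\big|\mathbb E_t[S\mid\mathcal F]\big|^2\le\iota\,\mathbb E_t[\text{number of runs}]\quad\text{for all }t. \tag{8}
$$
Here $\mathcal F$ must contain the auxiliary randomness and all output that the procedure sees. The next lemma is a form of the van Trees inequality.

**Lemma 2** Suppose that the family has information at most $\iota$ per run, and that $Y_t\in\mathcal C$ with prior probability at least $1-n^{-3}$. For any orthonormal $\phi_1,\ldots,\phi_N\in L_2(\Theta)$,
$$
\mathrm{MISE}_n(\mathcal C)\ge
\frac{\left(\sum_i\mathbb E\,\partial_{t_i}\langle\mu_t,\phi_i\rangle\right)^2}{\iota(n+1)+\pi^2N/\eta^2}-\frac8{n^2}.
$$

*Proof.* Take a procedure with cost at most $n$ and worst-case MISE $\epsilon^2$ on $\mathcal C$. If it requests more than $T=n^3$ runs, stop it and return zero. Otherwise, project its metamodel onto the unit ball of $L_2(\Theta)$. The squared error is now always at most $4$. By Markov's inequality, the modified procedure has prior-averaged MISE at most $\epsilon^2+8/n^2$. Its prior-averaged cost is at most $n+1$.

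Let $S^0$ be the gradient of the log prior density. The gradient in $t$ of the log joint density of $(t,X^1,\ldots,X^T)$ is $S^0+S$. The metamodel is a bounded function of the $X^j$ and the auxiliary randomness, and the prior density vanishes at the endpoints. Integration by parts in $t_i$ therefore gives
$$
\mathbb E\left[\langle\hat\mu-\mu_t,\phi_i\rangle(S^0_i+S_i)\right]
=\mathbb E\,\partial_{t_i}\langle\mu_t,\phi_i\rangle.
$$
We may replace $S$ by $\mathbb E_t[S\mid\mathcal F]$ on the left. This vector has mean zero given $t$, so Equation (8) gives
$$
\mathbb E\big|S^0+\mathbb E_t[S\mid\mathcal F]\big|^2\le\pi^2N/\eta^2+\iota(n+1).
$$
Sum over $i$ and apply the Cauchy–Schwarz and Bessel inequalities. □

**Proposition 4** $\mathrm{MISE}_n(\mathcal G)\ge(1-o(1))(\log n)/(4\pi n)$.

*Proof.* Index the coordinates by $k\in\mathbb Z^2$ with $0<|k|\le\rho$. The functions $\phi_k(\theta)=\cos(2\pi k\cdot\theta)+\sin(2\pi k\cdot\theta)$ are orthonormal. Fix $\gamma\in(0,1)$ and set
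$$
\lambda=\sum_k|k|^{-2}\sim\pi\log n,\qquad
a^2=\frac{1-\gamma}{4\pi^2\lambda},\qquad
\eta=\frac1{\log n},\qquad
Y_t=a\sum_k|k|^{-2}X_k\phi_k.
$$
Assumption 3 holds. Since $a\to0$ and $\sum_k|k|^{-4}$ is bounded, Assumption 2 and $\|\mu_t\|_2\le1$ hold for large $n$. Pairing $k$ with $-k$ shows that
$$
a^2\sum_k|k|^{-4}|\nabla\phi_k(\theta)|^2=1-\gamma,
\qquad\text{so}\qquad
\mathbb E_t|\nabla Y_t(\theta)|^2=1-\gamma+|\nabla\mu_t(\theta)|^2.
$$

By the first of these identities and Hoeffding's inequality, a partial derivative of $\mu_t$ at a given point exceeds $\sqrt\gamma/2$ in magnitude with prior probability at most $2\exp(-\gamma(\log n)^2/8)$. The second derivatives of $\mu_t$ are uniformly $\mathcal O(n)$. A union bound over a grid of spacing $n^{-2}$ thus shows that, for large $n$, $\sup_\theta|\nabla\mu_t(\theta)|^2\le\gamma$ with probability at least $1-n^{-3}$. On this event, $Y_t\in\mathcal G$.

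This family has information at most $1$ per run. To see this, fix $t$. Each run observes a linear functional $v\cdot X^j$, with $v$ and $j$ determined by the history. By induction, given the history, the $X^j$ are independent normal vectors whose covariance matrices $P_j$ are orthogonal projections. The run changes the conditional mean of $S$ by a standard normal multiple of the unit vector $P_jv/|P_jv|$, or by zero if $P_jv=0$. Equation (8) follows from orthogonality of martingale increments.

In Lemma 2, the numerator is $(a\lambda)^2\sim(1-\gamma)(\log n)/(4\pi)$, and $N/\eta^2=o(n)$. Since $\gamma$ is arbitrary, the result follows. □

### 3.5 Controlling the Lipschitz Coefficient

The preceding construction controls the gradient at each point, but not its maximum. For $\mathcal L$, we add random perturbations at successively finer scales and stop locally when the gradient becomes large. Stopping creates a difficulty: a run is no longer linear in $X$, and the stopping level itself is informative.

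Two lemmas deal with this. The first bounds the information in linear and discrete observations under convex constraints. The second provides a stopping rule whose stopping level has bounded entropy from every starting state. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms.

We use the Prékopa–Leindler inequality (see Gardner, 2002). It states that if nonnegative integrable functions on a Euclidean space satisfy $F((x+x')/2)\ge\sqrt{F_1(x)F_2(x')}$ for all $x,x'$, then $\int F\ge(\int F_1\int F_2)^{1/2}$.

**Lemma 3** Let $X$ have a normal distribution with identity covariance on a Euclidean affine space, conditioned on a convex set of positive probability. Then $\mathbb E|\mathbb E[X\mid D]-\mathbb E[X]|^2$ is at most

1. $4\operatorname{Ent}(D)$, if $D$ is a function of $X$ with finitely many values;
2. $6$, if $D$ is a linear functional of $X$.

*Proof.* The density $p$ of $X$ satisfies, for all $x,x'$ and any vector $u$,
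$$
p\Big(\frac{x+x'}2\Big)\ge\sqrt{p(x)p(x')}\,e^{|x-x'|^2/8}
\ge e^{-|u|^2/8}\sqrt{p(x)e^{u\cdot x/2}\;p(x')e^{-u\cdot x'/2}}. \tag{9}
$$
Write $b(s)=\mathbb E[X\mid D=s]$, and let $\varrho$ be the mass function or density of $D$. If $D'$ is an independent copy of $D$, the quantity to be bounded is $\frac12\mathbb E|b(D)-b(D')|^2$.

In Case 1, restrict the two functions under the last square root in Equation (9) to $\{D=s\}$ and $\{D=s'\}$. The Prékopa–Leindler and Jensen inequalities give
$$
1\ge\sqrt{\varrho(s)\varrho(s')}\,\exp\!\big(u\cdot(b(s)-b(s'))/4-|u|^2/8\big).
$$
Taking $u=b(s)-b(s')$ yields
$$
|b(s)-b(s')|^2\le-4\log\varrho(s)-4\log\varrho(s').
$$
Averaging proves Case 1.

In Case 2, a constant functional is trivial, so we may take $D$ to be the first orthonormal coordinate. Apply the same argument on the parallel sections at $s$, $s'$, and $(s+s')/2$. It gives
$$
|b(s)-b(s')|^2\le8\log\varrho\Big(\frac{s+s'}2\Big)-4\log\varrho(s)-4\log\varrho(s').
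$$
Thus the quantity to be bounded is at most $8\,\mathbb E\log(\varrho^*/\varrho(D))$, where $\varrho^*=\sup\varrho$. The same inequality shows that $\sqrt{\varrho(s)\varrho(s')}\le\varrho((s+s')/2)$. Integrating over $s$ and taking the supremum over $s'$ gives $\mathbb E\sqrt{\varrho^*/\varrho(D)}\le2$. It follows by Jensen's inequality that $\mathbb E\log(\varrho^*/\varrho(D))\le2\log2$. Keeping the factor $\frac12$ in the variance identity sharpens the preceding bound to
$$
\tfrac12\mathbb E|b(D)-b(D')|^2\le4\,\mathbb E\log(\varrho^*/\varrho(D))\le8\log2<6. \qquad\square
$$

Let $L$ be a power of two. For $0\le j\le\log_2L$, let $\Gamma_j$ be the set of multiples of $2^{-j}L$ in $[0,L]$. For an integer $k\in[0,L]$, let $j(k)$ be the least $j$ with $k\in\Gamma_j$. Define the barriers
$$
\beta_j=4-2^{-j/4},\qquad b_k=\beta_{j(k)}\in[3,4).
$$
The barrier is lower at levels divisible by a large power of two, which concentrates stopping on a few levels.

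**Lemma 4** Fix an integer $m\in[0,L]$ and $g_m\in\mathbb R^2$ with $|g_m|_\infty\le b_m$. Let
$$
g_{k+1}=g_k+L^{-1/2}X_kv_k,
$$
where the $X_k\sim\mathcal N(t_k,1)$ are independent, $|t_k|\le1/L$, and the $v_k$ are fixed vectors with $|v_k|_\infty\le1$. Let $\tau$ be the first $k\in(m,L]$ with $|g_k|_\infty>b_k$, or $\infty$ if there is none. Then $\operatorname{Ent}(\tau)\le C$.

*Proof.* Since $-p\log p\le\sqrt p$, it suffices to bound $\sum_{k\le L}\sqrt{\mathbb P(\tau=k)}$.

We have $\beta_j-\beta_{j-1}\ge2^{-j/4}/6$. Over a fixed interval of at most $4\cdot2^{-j}L$ steps, each coordinate of the increment of $g$ is normal, with variance and absolute mean at most $4\cdot2^{-j}$. Hence the increment exceeds $2^{-j/4}/6$ in maximum norm with probability at most
$$
p_j=C\exp(-c2^{j/2}).
$$
Let $i$ be the least index with $|g_m|_\infty\le\beta_i$. There are two kinds of levels $k>m$.

*Levels with $j=j(k)>i$.* Put $k'=\max\{m,k-2^{-j}L\}$. Either $k'=m$ or $k'\in\Gamma_{j-1}$. In both cases, $\tau=k$ implies $|g_{k'}|_\infty\le\beta_{j-1}$ and $|g_k|_\infty>\beta_j$. Thus $\mathbb P(\tau=k)\le p_j$. For each $j$, there are at most $2^j$ such levels.

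*Levels in $\Gamma_i$.* There are at most $2^i$ of these after $m$. The first four contribute at most $4$ to the sum. If there is a fifth, then $i\ge3$, and one of the first four, say $k^*$, belongs to $\Gamma_{i-2}$. The event $\tau>k^*$ requires $|g_{k^*}|_\infty\le\beta_{i-2}$, whereas $|g_m|_\infty>\beta_{i-1}$ and $k^*-m\le4\cdot2^{-i}L$. So every level of $\Gamma_i$ after the first four has probability at most $p_i$.

The sum is therefore at most $4+\sum_{j\ge0}2^j\sqrt{p_j}<\infty$. □

**Proposition 5** There is an absolute constant $c>0$ such that $\mathrm{MISE}_n(\mathcal L)\ge c(\log n)/n$ for all large $n$.

*Proof.* Let $L$ be the largest power of two with $\pi^2L^29^L\le n$, and let $\eta=1/L$. Then $L\ge c\log n$. We construct a family and verify the hypotheses of Lemma 2.

*The family.* Start at level $0$ with the triangle whose vertices are $(0,0)$, $(1,0)$, and $(0,1)$. Divide each triangle into nine congruent children by lines parallel to its sides, continuing to level $L$. Six of the children meet at the centroid of their parent.

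For a triangle $Q$ of level $\ell<L$, let $\psi_Q$ be affine on each child, equal to $3^{-\ell-1}$ at the centroid, and zero at all other vertices of the children. It vanishes on $\partial Q$, and we extend it by zero. Then $|\nabla\psi_Q|_\infty\le1$. Let $\phi_Q$ equal $3^\ell$ on the six central children, $-2\cdot3^\ell$ on the other three, and zero elsewhere. Each $\phi_Q$ has mean zero and norm one, and is constant on children, so these functions are orthonormal. Direct integration gives
$$
\langle\psi_Q,\phi_Q\rangle=9^{-\ell}/27. \tag{10}
$$

Attach a coordinate $X_Q\sim\mathcal N(t_Q,1)$ to each of the $N\le9^L$ triangles of level less than $L$. For any triangle $Q$, define the constant vector
$$
g_Q=L^{-1/2}\sum_{P\supsetneq Q}X_P\,\nabla\psi_P|_Q.
$$
Call $Q$ *active* if $|g_P|_\infty\le b_{\mathrm{level}(P)}$ for every $P\supseteq Q$. This event depends only on the coordinates of strict ancestors of $Q$. Set
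$$
Y_t=aL^{-1/2}\sum_{Q\text{ active},\ \mathrm{level}(Q)<L}X_Q\psi_Q,
$$
where $a>0$ is an absolute constant chosen next.

*Membership in $\mathcal L$.* Consider a chain of triangles $Q_0\supset\cdots\supset Q_L$. Let $\tau$ be its first inactive level, or $\infty$ if there is none. On $Q_L$,
$$
Y_t=aL^{-1/2}\sum_{k<\min\{\tau,L\}}X_{Q_k}\psi_{Q_k}. \tag{11}
$$
The gradient there is $ag_{Q_{\min\{\tau,L\}}}$. The preceding triangle in the chain is active, so
$$
\kappa\le\sqrt2\,a\,\big(4+L^{-1/2}\max_Q|X_Q|\big).
$$
The standard bound for maxima of normal variables gives $\mathbb E_t\max_QX_Q^2\le CL$. We can thus choose $a$ so that $\mathbb E_t[\kappa^2]\le1$ for all $t$. Also $Y_t(0)=0$, so $Y_t\in\mathcal L$ and $\|\mu_t\|_2^2\le\int_\Theta|\theta|^2\,d\theta\le1$.

*The numerator in Lemma 2.* Let $\alpha_Q(t)$ be the probability that $Q$ is active. Along a chain, each coordinate of $g$ has absolute mean at most $1$ and variance at most $1$. By Kolmogorov's inequality, its centered version leaves $[-2,2]$ with probability at most $1/4$. All barriers are at least $3$, so $\alpha_Q(t)\ge1/2$. Moreover,
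$$
\mu_t=aL^{-1/2}\sum_P\alpha_P(t)\,t_P\,\psi_P,
$$
which is smooth in $t$. When we differentiate with respect to $t_Q$, each term with $P\ne Q$ has prior mean zero, because $t_P$ is centered and $\alpha_P$ does not depend on it. By Equation (10),
$$
\sum_Q\mathbb E\,\partial_{t_Q}\langle\mu_t,\phi_Q\rangle\ge\frac{a\sqrt L}{54}. \tag{12}
$$

*Information per run.* Fix $t$. Runs outside the initial triangle return zero and reveal nothing. Assign a chain to every other input, breaking ties by a fixed rule. The *label* of a chain consists of $\tau$ and, if $\tau<\infty$, the identity of the set among
$$
\{x_1>b_\tau\},\quad\{x_1<-b_\tau\},\quad\{|x_1|\le b_\tau,\ x_2>b_\tau\},\quad\{|x_1|\le b_\tau,\ x_2<-b_\tau\}
$$
that contains $g_{Q_\tau}$. Each value of the label defines a convex set of vectors $X$.

Consider a run on stream $j$ with chain $Q_0\supset\cdots\supset Q_L$. Call a triangle *visited* if it belongs to the chain of an earlier run on this stream. Let $Q_m$ be the first unvisited triangle in the chain. Reveal, in order,

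1. the two coordinates of $g_{Q_m}$,
2. the label of the chain, and
3. the output of the run.

If $Q_L$ is visited, then the label is already known, and we reveal only the output. Let $\mathcal F$ be generated by the auxiliary randomness and all of these observations.

The observations in Step 1 are linear in $X^j$. By Equation (11), so is the observation in Step 3 once the label is known. By induction, given the history at any stage, the streams are independent and each $X^j$ has a distribution of the kind in Lemma 3. Indeed, each observation either restricts one vector to an affine subspace or restricts it to a convex set. Consequently, each linear observation changes the conditional mean of $S$ by a martingale increment with conditional second moment at most $6$.

It remains to treat Step 2. If $\tau<m$, the label is known from an earlier run that visited $Q_{m-1}$. If $\tau=m$, it is known from Step 1. Otherwise, the history shows that $\tau>m$. All constraints so far involve only coordinates of visited triangles. Hence $X_{Q_m},\ldots,X_{Q_{L-1}}$ retain their original independent normal distributions, and Lemma 4 applies. In every case, the conditional entropy of the label is at most $C+\log4$. By Lemma 3, the corresponding increment has conditional second moment at most $4(C+\log4)$.

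Summing over the orthogonal increments proves Equation (8) with the absolute constant $\iota=18+4(C+\log4)$. Since $\pi^2N/\eta^2\le n$, Lemma 2 and Equation (12) give $\mathrm{MISE}_n(\mathcal L)\ge cL/n-8/n^2$. □

### 3.6 Computational Complexity

**Theorem 1** Under Assumptions 1–3, for any fixed $\sigma>0$, as $n\to\infty$,
$$
\mathrm{MISE}_n(\mathcal G)\sim\mathrm{MISE}^{\mathrm{lin}}_n(\mathcal G)\sim\mathrm{MISE}^{\mathrm{lin}}_n(\mathcal L)\sim\frac{\log n}{4\pi n}.
$$
Moreover, there is an absolute constant $c>0$ such that, for large $n$,
$$
\frac{c\log n}n\le\mathrm{MISE}_n(\mathcal L)\le(1+o(1))\frac{\log n}{4\pi n}.
$$
Thus the least expected number of runs that guarantees MISE $\epsilon^2$ is asymptotic to $(2\pi)^{-1}\epsilon^{-2}\log\epsilon^{-1}$ in the first three settings, and is of order $\epsilon^{-2}\log\epsilon^{-1}$ in the fourth.

*Proof.* Because $\mathcal L\subset\mathcal G$, Proposition 2 gives all the upper bounds. Propositions 3–5 give the lower bounds. The statements about cost follow by inversion. □

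Theorem 1 says that one of the two logarithms in the MLMC bound can be removed and the other cannot. Estimating a mean and approximating a Lipschitz function of two variables each cost order $\epsilon^{-2}$, but doing both at once costs strictly more. The variance bound $\sigma^2$ does not affect the leading term, which is determined by the gradient alone.

The remaining logarithm decides whether the randomization of McLeish (2011) and Rhee and Glynn (2015) can produce an unbiased metamodel with finite variance at finite cost. Let $\mathcal L_d$ be the class defined like $\mathcal L$, but on $[0,1]^d$.

**Corollary 1** A procedure that satisfies $\mathbb E[\hat\mu]=\mu$ for all $Y\in\mathcal L_d$, and whose cost and MISE are bounded over $\mathcal L_d$, exists if and only if $d=1$.

*Proof.* For $d=1$, let $I_\ell$ be linear interpolation with spacing $2^{-\ell}$. Sample a level $\ell\ge1$ with probability $p_\ell$ proportional to $2^{-3\ell/2}$, and return $I_0Y+(I_\ell Y-I_{\ell-1}Y)/p_\ell$. Since $|I_\ell Y-I_{\ell-1}Y|\le\kappa2^{-\ell}$, this is unbiased. Its cost and MISE are bounded because $\sum2^\ell p_\ell$ and $\sum4^{-\ell}/p_\ell$ converge.

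For $d=2$, averaging $k$ independent copies of such a procedure would give cost $\mathcal O(k)$ and MISE $\mathcal O(1/k)$, contradicting Proposition 5. For $d>2$, apply the procedure to outputs that depend on only two coordinates, and integrate the metamodel over the others. This reduces the problem to $d=2$. □

## 4 Future Research

The main question left open is the constant for $\mathrm{MISE}_n(\mathcal L)$. The waves in Proposition 3 are hard for linear procedures, but an adaptive procedure might recognize their frequencies. It is possible that adaptation improves on $1/(4\pi)$ in $\mathcal L$, although it cannot in $\mathcal G$.

Our results are asymptotic, and we have not tested the lattice procedure numerically. The relative remainder in Proposition 2 decays only as a power of $1/\log n$, and the metamodel has logarithmic singularities at lattice points. A practical version would need smoothing and a more economical treatment of the boundary. It would also be interesting to use polyharmonic splines to seek exact constants when the output has $r$ derivatives and $d=2r$.

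## A Relation to Previous Research

### A.1 Complexity Results

The closest earlier result is Theorem 1 of Rosenbaum and Staum (2017). In our setting it gives MISE $\mathcal O((\log n)^2/n)$, against an elementary lower bound of order $1/n$. MLMC for parametric integration goes back to Heinrich and Sindambiwe (1999) and Heinrich (2001). Daun and Heinrich (2014) and Heinrich (2023) treat many smoothness classes and norms, and their lower bounds cover adaptive algorithms. Those results are much broader than ours, but concern orders of convergence, in some cases up to logarithms. Their algorithms may also choose the integration variable, whereas our procedures only choose among streams.

Zhang and Chen (2025) extend MLMC metamodeling to variance functions, and Kirchner et al. (2026) optimize MLMC in Banach spaces. We know of no earlier determination of the order or the constant in Theorem 1. The agreement of linear and general procedures on $\mathcal G$ resembles the theorem of Pinsker (1980) for signals observed in white noise. In Corollary 1, the new case is $d=2$: the case $d=1$ is the construction of Rhee and Glynn (2015), and $d>2$ also follows from classical bounds for function approximation.

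### A.2 Techniques

Averaging over lattice shifts to obtain exact Fourier formulas for error is familiar from Blu and Unser (1999). The integral over scales in Equation (5) is a Calderón reproducing formula. Replacing telescoping sums by generalized least squares is the idea behind the multilevel estimators of Schaden and Ullmann (2020). What gives the optimal constant here is that the kernel $K$ satisfies both identities in Equation (5).

For the van Trees inequality, see Gill and Levit (1995). Combining it with a bound on the trace of Fisher information follows Gill and Massar (2000) and Barnes et al. (2020). The use of the Prékopa–Leindler inequality in Lemma 3 follows Maurey (1991).

Constructing a Lipschitz function by stopping a multiscale sum goes back to Ajtai et al. (1984) in random matching, and stopped martingales also appear in the recent work of Armegioiu et al. (2026) on that problem. Our addition is the barrier in Lemma 4, which limits the information that stopping reveals. The expression $(\log n)/(4\pi n)$ is also the expected quadratic cost of matching $n$ uniform points to Lebesgue measure on the square, to leading order (Ambrosio et al., 2019). In both problems it arises from the trace of the inverse Laplacian up to frequency about $\sqrt n$.
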